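# STEPSIZE BARRIERS AND ACCELERATION FOR AN EXTRAPOLATED PRIMAL-DUAL GRADIENT ALGORITHM ON NONCONVEX COMPOSITE PROBLEMS WITH A SURJECTIVE OPERATOR

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of $F(x)+h(Ax)$, where $F$ is $L$-smooth and $\rho$-weakly convex, $h$ is convex, and $A$ is surjective with condition number at most $\kappa$. We determine how much the dual extrapolation $\theta$ can accelerate the primal-dual gradient algorithm of Long, Nie, Li and Peng. The algorithm is run with a scalar dual stepsize, constant parameters, and a splitting $F=f+g$ with $g=\lambda F+\frac\sigma2\|\cdot\|^2$. For $\rho=L$ and $\kappa\ge2$, the largest primal stepsize for which all bounded sequences converge on semialgebraic problems has the exact order
$$L^{-1}\min\big\{1-\theta,\ (1-\theta)^{-1}\kappa^{-2}\big\}.$$
Stepsizes of larger order than $\kappa^{-2}L^{-1}$ require both $\theta\to1$ and $\sigma<0$. With suitable parameters, the algorithm finds an $\epsilon$-stationary point in $O((L+\kappa\sqrt{L\rho})\Delta_0\epsilon^{-2})$ iterations, where $\Delta_0$ measures the initial objective gap and residuals. For $\kappa\ge\max\{3,\sqrt{L/\rho}\}$ and small $\epsilon$, we prove a matching lower bound for all first-order span methods.

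*Mathematics subject classification:* 90C26, 90C30, 90C60.

*Key words:* Nonconvex composite optimization, Primal-dual algorithm, Extrapolation, Condition number, Lower bound.

## 1. Introduction

Let $X$ and $Y$ be Euclidean spaces. We study the problem
$$\min_{x\in X}\ \Phi(x):=f(x)+g(x)+h(Ax).\tag{1.1}$$
Here $F:=f+g$ is smooth and possibly nonconvex, $h$ is proper, lower semicontinuous and convex, and $A:X\to Y$ is a surjective linear operator with condition number at most $\kappa$. The number $\kappa$ is often large, as in the following examples.

**Example 1.1.** In robust recovery of a piecewise constant signal $x\in\mathbb R^p$, the function $F$ is a smooth nonconvex loss, $h$ is a multiple of $\|\cdot\|_1$, and $(Ax)_i=x_{i+1}-x_i$. This operator is surjective, and its condition number has order $p$.

**Example 1.2.** If $h$ is the indicator function of $\{0\}$ and $A$ is the incidence matrix of a tree, then (1.1) is a nonconvex consensus problem on that tree.

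Long, Nie, Li and Peng [9] proposed a preconditioned primal-dual gradient algorithm for (1.1). It adds two ingredients to the method of Guo, Wang and Xiao [5]: a dual extrapolation with weight $\theta$, and a correction involving $\nabla g$. For $\theta=0$ it contains the Condat–Vũ iteration [3, 12] (when $g=0$) and the two-function case of PD3O [13] (when $f=0$).

The analysis in [9] uses the exact preconditioner $M=\tau AA^\top$, and its parameter conditions force $\theta\le1/25$. The rates obtained there show no benefit from $\theta$. The experiments use a scalar matrix $M$ instead, which keeps the dual step cheap but is not covered by the analysis. It is therefore natural to ask how much the two new ingredients can gain when $M$ is scalar.

The lower bound $\Omega(\kappa L\Delta\epsilon^{-2})$, with $\Delta$ the initial objective gap, is due to Sun and Hong [11] for linear constraints and to Liu, Lin and Xu [8] for composite problems. Both papers attain it up to logarithmic factors by methods with inner loops. The bounds for ADMM-type methods surveyed in [8] are quadratic in $\kappa$. Recently, Zhang, Xu and So [15] and Li, Deng, Hu and Cui [7] accelerated single-loop methods by combining dual momentum with a slowly moving proximal center. Their analyses use strong concavity in the dual variable, either assumed or created by regularization. In the latter case they need no surjectivity, but their complexity is $\epsilon^{-5/2}$ or $\epsilon^{-3}$.

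We consider the algorithm of [9] with scalar $M$, constant parameters, and the splittings
$$g=\lambda F+\frac\sigma2\|\cdot\|^2,\qquad f=F-g,\qquad\lambda,\sigma\in\mathbb R.\tag{1.2}$$
These include $g=0$, $f=0$, and the elastic net splitting of [9]. Let $F$ be $L$-smooth and $\rho$-weakly convex. Our contributions are the following.

(a) We prove that the algorithm has a bounded nonconvergent sequence on a two-dimensional piecewise quadratic problem unless $\theta<1$ and the primal stepsize $\tau$ satisfies
$$\frac{\tau\rho}{2+\tau\rho}<\min\Big\{\frac{1-\theta}{1+\theta},\ \frac{1+\theta}{(1-\theta)\kappa^2}\Big\}.$$
For $\rho=L$ and $\kappa\ge2$, this barrier is attained up to an absolute constant for every $\theta\in[0,1)$. If $\theta\le1/2$ or $\sigma\ge0$, parameters that guarantee convergence need $\Omega(\kappa^2\rho\Delta_0\epsilon^{-2})$ iterations in the worst case, for $\kappa\ge2$ and small $\epsilon$. The quantity $\Delta_0$, defined in (2.1), adds two initial residuals to $\Delta$.

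(b) We show that the two ingredients together do accelerate. With $\theta=1-\kappa^{-1}\sqrt{\rho/L}$ and a suitable splitting, the complexity is $O((L+\kappa\sqrt{L\rho})\Delta_0\epsilon^{-2})$. There is no inner loop and no logarithmic factor, and $h^*$ need not be strongly convex. We know of no earlier single-loop method for (1.1) with this bound.

(c) We prove that this complexity is optimal among first-order span methods when $\kappa\ge\max\{3,\sqrt{L/\rho}\}$ and $\epsilon$ is small.

Section 2 collects the definitions. Section 3 states the algorithm and proves the upper bounds. Section 4 constructs the examples that give the lower bounds.

## 2. Preliminaries

Fix $0<\rho\le L$ and $\kappa\ge1$. We denote by $\mathcal P(L,\rho,\kappa)$ the class of problems that satisfy the following assumption.

**Assumption 2.1.**

(i) $\nabla F$ is $L$-Lipschitz continuous and $F+\frac\rho2\|\cdot\|^2$ is convex.

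(ii) $h$ is proper, lower semicontinuous and convex, and $\inf\Phi>-\infty$.

(iii) $\kappa^{-2}I\preceq AA^\top\preceq I$.

**Remark 2.1.** The case $\rho=L$ covers all $L$-smooth functions, and $\|A\|\le1$ is a normalization. In [9], $h$ may be nonconvex. The algorithm and the critical points considered there depend on $h$ only through its conjugate $h^*$, so for such $h$ our statements apply with $h^{**}$ in place of $h$.

The Lagrangian and the Fenchel gap are
$$\mathcal L(x,y):=F(x)+\langle y,Ax\rangle-h^*(y),\qquad\Gamma(t,y):=h(t)+h^*(y)-\langle t,y\rangle\ge0.$$
A pair $(x,y)$ is a critical point of $\mathcal L$ if $\nabla F(x)+A^\top y=0$ and $Ax\in\partial h^*(y)$. We write $A^+:=A^\top(AA^\top)^{-1}$, so that $AA^+=I$ and $\|A^+\|\le\kappa$.

**Definition 2.1 ([4]).** *For $x\in X$, let*
$$\hat x:=\arg\min_u\{\Phi(u)+\rho\|u-x\|^2\},\qquad\mathcal G(x):=2\rho(x-\hat x)\in\partial\Phi(\hat x).$$
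*The point $x$ is $\epsilon$-stationary if $\|\mathcal G(x)\|\le\epsilon$.*

We measure a starting point $(x_0,y_0)$ by
$$\Delta_0:=\Phi(x_0)-\inf\Phi+\Gamma(Ax_0,y_0)+\frac1\rho\|\nabla F(x_0)+A^\top y_0\|^2.\tag{2.1}$$

We use the Kurdyka–Łojasiewicz (KL) property only in the following form. Proper lower semicontinuous semialgebraic functions are KL functions; see [1].

**Lemma 2.1 ([1, Lemma 6]).** *Let $\Phi$ be a KL function that equals $v$ on a compact set $\Omega\subseteq\operatorname{dom}\partial\Phi$. Then there are $r>0$ and a continuous concave function $\varphi:[0,r)\to[0,\infty)$, continuously differentiable with $\varphi'>0$ on $(0,r)$, such that*
$$\varphi'(\Phi(x)-v)\operatorname{dist}(0,\partial\Phi(x))\ge1$$
*whenever $\operatorname{dist}(x,\Omega)<r$ and $0<\Phi(x)-v<r$.*

## 3. The Primal-dual Gradient Algorithm with Large Extrapolation

The following is the algorithm of [9] with $M=\beta^{-1}I$ and the splitting (1.2).

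> **Algorithm 3.1.**
>
> **Initialization:** Choose $\tau,\beta>0$, $\theta\ge0$, $\lambda,\sigma\in\mathbb R$, $x_0\in X$ and $y_0=y_{-1}\in Y$.
>
> **Iteration:** For $n=0,1,\dots$, compute
> $$\begin{aligned}x_{n+1}&=x_n-\tau\big(\nabla F(x_n)+A^\top y_n\big),\\ z_n&=y_n+\theta(y_n-y_{n-1}),\\ y_{n+1}&=\operatorname{Prox}_{\beta h^*}\Big(z_n+\beta A\big(2x_{n+1}-x_n+\tau\nabla g(x_n)-\tau\nabla g(x_{n+1})\big)\Big).\end{aligned}$$

Each iteration evaluates $\nabla F$, $A$, $A^\top$ and $\operatorname{Prox}_{\beta h^*}$ once. Throughout this section the parameters are chosen as follows, where $\delta\in(0,1/2)$ is an absolute constant to be fixed later.

**Assumption 3.1.** Let $\theta\in[0,1)$, $\gamma:=1-\theta$ and $\eta:=\delta/\rho$. The parameters satisfy
$$0<\tau\le\delta^4\min\Big\{\frac\gamma\rho,\ \frac1L,\ \frac1{\gamma\kappa^2L}\Big\},\qquad\beta=\frac1\eta,\qquad\lambda=\frac\eta{2\tau},\qquad\sigma=\frac{2\tau-\eta}{\tau^2}.$$

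**Remark 3.1.** With this choice, the vector to which $A$ is applied in the dual step equals
$$x_n-\eta\Big(A^\top y_n+\frac{\nabla F(x_n)+\nabla F(x_{n+1})}2\Big).$$
Thus the dual variable makes a heavy-ball step for a proximal gradient subproblem with the long stepsize $\eta$, while the primal variable moves with the short stepsize $\tau$. The Lipschitz constant of $\nabla g$ can be far larger than $1/\tau$, which the conditions of [9] exclude.

Replacing $(F,h,y_n,\tau,\beta,\sigma)$ by $(\eta F,\eta h,\eta y_n,\tau/\eta,\eta\beta,\eta\sigma)$ preserves the algorithm and Assumption 3.1. In the proofs we may therefore assume that $\eta=\beta=1$ and $\rho=\delta$. Put $\Lambda:=L/\rho\ge\max\{1,L\}$ and $q:=\tau\Lambda$. Then
$$\tau\le q\le\delta^3,\qquad\tau\le\delta^3\gamma,\qquad q\gamma\kappa^2\le\delta^3.\tag{3.1}$$
In Lemmas 3.1–3.3, the positive constants $c$, $C$ and those in $O(\cdot)$ are absolute and independent of $\delta$.

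Let
$$\begin{gathered}G_n:=\nabla F(x_n)+A^\top y_n,\qquad d_n:=\nabla F(x_{n+1})-\nabla F(x_n),\qquad\bar d_n:=\tfrac12(d_n+d_{n+1}),\\ a_n:=G_n+\tfrac12d_n,\qquad e_n:=y_n-y_{n-1},\qquad v_n:=A^\top e_n.\end{gathered}$$
The algorithm now reads
$$x_{n+1}=x_n-\tau G_n,\qquad s_{n+1}:=A(x_n-a_n)-e_{n+1}+\theta e_n\in\partial h^*(y_{n+1}).\tag{3.2}$$
The definitions give
$$\|d_n\|\le q\|G_n\|,\qquad a_{n+1}-a_n=v_{n+1}+\bar d_n,\qquad a_n+a_{n+1}=G_n+G_{n+1}+\bar d_n.\tag{3.3}$$

We evaluate $h$ at a running average of the vectors $s_n$. Slow averaging is familiar from [14], where it is part of the method; here it occurs only in the proof. Choose $t_0\in\operatorname{dom}h$, set $\zeta_0:=A^+(Ax_0-t_0)$, and define
$$\begin{aligned}t_{n+1}&:=(1-\tau)t_n+\tau s_{n+1}\in\operatorname{dom}h,\\ \zeta_{n+1}&:=(1-\tau)\zeta_n+\tau\big(\tfrac12d_n+A^+(e_{n+1}-\theta e_n)\big),\\ w_n&:=\zeta_n-\tau A^+e_n+\tfrac\tau4d_n,\\ b_n&:=(\gamma-\tau)A^+e_n+\tfrac12\bar d_n+\tfrac\tau4d_n.\end{aligned}$$
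The decrease in one iteration will be measured by
$$D_n:=\tau\|G_n\|^2+\gamma\big(\|e_n\|^2+\|e_{n+1}\|^2\big)+\frac1q\|\bar d_n\|^2+\frac q{\delta^2}\|w_n\|^2.$$

**Lemma 3.1.** *Let Assumptions 2.1 and 3.1 hold. Then*
$$Ax_n-t_n=A\zeta_n=Aw_n+\tau e_n-\tfrac\tau4Ad_n,\tag{3.4}$$
$$w_{n+1}=(1-\tau)w_n+\tau b_n,\qquad\frac q{\delta^2}\|b_n\|^2\le3\delta D_n.\tag{3.5}$$
*Moreover:*

*(i) $\tau\|u\|^2=O(\delta^2D_n)$ for $u\in\{e_n,e_{n+1},\bar d_n,w_n,b_n\}$;*

*(ii) $\tau\|u\|^2=O(D_n)$ for $u\in\{G_n,d_n,a_n,a_{n+1},s_{n+1}-t_n\}$.*

*Proof.* By (3.2),
$$Ax_{n+1}-t_{n+1}=(1-\tau)(Ax_n-t_n)+\tau\big(\tfrac12Ad_n+e_{n+1}-\theta e_n\big),$$
so (3.4) follows by induction. Next,
$$w_{n+1}=(1-\tau)\zeta_n+\tfrac\tau2d_n-\tau\theta A^+e_n+\tfrac\tau4d_{n+1}.$$
Substituting $\zeta_n=w_n+\tau A^+e_n-\frac\tau4d_n$ gives the identity in (3.5). By (3.1),
$$\frac q{\delta^2}\|b_n\|^2\le\frac{3q}{\delta^2}\big(\gamma^2\kappa^2\|e_n\|^2+\|\bar d_n\|^2+\tau^2\|G_n\|^2\big)\le3\delta D_n.$$
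Assertion (i) follows from this bound and (3.1). Assertion (ii) follows from (i), (3.3) and the identity
$$s_{n+1}-t_n=A(w_n-a_n)-(e_{n+1}-\theta e_n)+\tau\big(e_n-\tfrac14Ad_n\big),\tag{3.6}$$
which combines (3.2) and (3.4). $\square$

We shall repeatedly use the following consequence: if $u$ is a vector from list (i) and $u'$ is a vector from either list, then $\tau\|u\|\|u'\|=O(\delta D_n)$.

Write $\Gamma_n:=\Gamma(t_n,y_n)$, and define the Lyapunov function
$$V_n:=E_n+Q_n+H_n+\tfrac\tau2\Gamma_n,$$
where
$$\begin{aligned}E_n&:=F(x_n)+h(t_n)+\langle y_n,Ax_n-t_n\rangle=\mathcal L(x_n,y_n)+\Gamma_n,\\ Q_n&:=\Gamma_n+\theta\,\Gamma(t_n,y_{n-1}),\\ H_n&:=\big(1-\tfrac{3\gamma}4\big)\|e_n\|^2+I_n+J_n+\frac\Lambda{\delta^2}\|w_n\|^2,\\ I_n&:=\tfrac{1+\theta}2\|a_n\|^2-\theta\langle a_n,v_n\rangle,\qquad J_n:=\langle w_n,\theta v_n-(2+\theta)a_n\rangle.\end{aligned}$$
We also put
$$S_n:=\|G_n\|^2+\|e_n\|^2+\frac\Lambda{\delta^2}\|w_n\|^2,\qquad R_n:=S_n+Q_n.$$
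These quantities are finite when $y_n,y_{n-1}\in\operatorname{dom}h^*$. This holds for all $n\ge2$, and for all $n\ge0$ if $y_0\in\operatorname{dom}h^*$. The next two lemmas concern such indices.

**Lemma 3.2.** *Let Assumptions 2.1 and 3.1 hold, and let $\delta$ be small enough. Then*
$$V_{n+1}\le V_n-c\tau R_{n+1}.$$

*Proof.* The function $\Gamma(\cdot,y_{n+1})$ is convex and vanishes at $s_{n+1}$. Hence $\Gamma_{n+1}\le(1-\tau)\Gamma(t_n,y_{n+1})$, and therefore $(1+\tau)\Gamma_{n+1}\le\Gamma(t_n,y_{n+1})$. The last inequality is equivalent to
$$h(t_{n+1})-h(t_n)\le\langle y_{n+1},t_{n+1}-t_n\rangle-\tau\Gamma_{n+1}.\tag{3.7}$$

*The change of $E_n$.* By the descent inequality for $F$, (3.7) and (3.4),
$$\begin{aligned}E_{n+1}-E_n&\le-\tau\langle G_n+v_{n+1},G_n\rangle+\tfrac{q\tau}2\|G_n\|^2-\tau\Gamma_{n+1}+\langle e_{n+1},Ax_n-t_n\rangle\\ &=-\tau\|G_n\|^2-\tau\Gamma_{n+1}+\langle w_n,v_{n+1}\rangle+O(\delta D_n).\end{aligned}\tag{3.8}$$

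*The change of $Q_n$.* Inequality (3.7) also gives
$$\Gamma(t_{n+1},y_n)\le\Gamma_n+\tau\langle e_{n+1},s_{n+1}-t_n\rangle=\Gamma_n+O(\delta D_n).\tag{3.9}$$
Since $s_{n+1}\in\partial h^*(y_{n+1})$, every $y\in Y$ satisfies
$$\Gamma_{n+1}\le\Gamma(t_n,y_{n+1})\le\Gamma(t_n,y)+\langle s_{n+1}-t_n,y_{n+1}-y\rangle.$$
Take $y=y_n$ with weight $\gamma$ and $y=y_{n-1}$ with weight $\theta$, and add $\theta$ times (3.9). Using (3.6), we obtain
$$\begin{aligned}Q_{n+1}-Q_n&\le\langle s_{n+1}-t_n,e_{n+1}+\theta e_n\rangle+O(\delta D_n)\\ &=-\|e_{n+1}\|^2+\theta^2\|e_n\|^2+\langle w_n-a_n,v_{n+1}+\theta v_n\rangle+O(\delta D_n).\end{aligned}\tag{3.10}$$

*The terms containing $a_n$.* By (3.3),
$$I_{n+1}-I_n-\langle a_n,v_{n+1}+\theta v_n\rangle=\tfrac\gamma2\langle v_{n+1},v_{n+1}+\bar d_n\rangle+\tfrac{1+\theta}2\langle\bar d_n,G_n+G_{n+1}+\bar d_n\rangle.\tag{3.11}$$
Let $\xi:=x_{n+2}-x_n=-\tau(G_n+G_{n+1})$, and note that $\nabla F(x_{n+2})-\nabla F(x_n)=2\bar d_n$. The function $F+\frac\delta2\|\cdot\|^2$ is convex and $2\Lambda$-smooth. Cocoercivity of its gradient gives
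$$\langle2\bar d_n+\delta\xi,\xi\rangle\ge\frac1{2\Lambda}\|2\bar d_n+\delta\xi\|^2\ge\frac1\Lambda\|\bar d_n\|^2-\delta\|\xi\|^2.$$
Consequently,
$$\langle\bar d_n,G_n+G_{n+1}\rangle\le-\frac1{2q}\|\bar d_n\|^2+\delta\tau\|G_n+G_{n+1}\|^2.$$
The last term is $O(\delta D_n)$ by (3.3) and Lemma 3.1. We also have $\|\bar d_n\|^2\le qD_n$ and $\gamma\|e_{n+1}\|\|\bar d_n\|\le\sqrt q\,D_n$. Thus (3.11) yields
$$I_{n+1}-I_n-\langle a_n,v_{n+1}+\theta v_n\rangle\le\tfrac\gamma2\|e_{n+1}\|^2-\frac1{4q}\|\bar d_n\|^2+O(\delta D_n).\tag{3.12}$$

*The terms containing $w_n$.* By (3.3), (3.5) and the bound $\|w_n\|\|\bar d_n\|\le\delta D_n$,
$$\begin{aligned}&J_{n+1}-J_n+\langle w_n,2v_{n+1}+\theta v_n\rangle\\ &\qquad=-(2+\theta)\langle w_n,\bar d_n\rangle+\tau\langle b_n-w_n,\theta v_{n+1}-(2+\theta)a_{n+1}\rangle=O(\delta D_n).\end{aligned}\tag{3.13}$$
By (3.5) and the convexity of $\|\cdot\|^2$,
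$$\frac\Lambda{\delta^2}\big(\|w_{n+1}\|^2-\|w_n\|^2\big)\le-\frac q{\delta^2}\|w_n\|^2+3\delta D_n.\tag{3.14}$$

*Summation.* Add (3.8), (3.10) and (3.12)–(3.14), and include the change of $(1-\frac{3\gamma}4)\|e_n\|^2+\frac\tau2\Gamma_n$. The inner products cancel. The coefficient of $\|e_{n+1}\|^2$ is $-\gamma/4$, and that of $\|e_n\|^2$ is $\theta^2-1+3\gamma/4\le-\gamma/4$. Hence, for small $\delta$,
$$V_{n+1}-V_n\le-\tfrac14D_n-\tfrac\tau2(\Gamma_n+\Gamma_{n+1})+O(\delta D_n)\le-\tfrac18D_n-\tfrac\tau2(\Gamma_n+\Gamma_{n+1}).$$
Finally, $\|G_{n+1}\|\le2\|a_{n+1}\|$ and $\|w_{n+1}\|^2\le\|w_n\|^2+\|b_n\|^2$, so Lemma 3.1 gives $\tau S_{n+1}\le CD_n$. By (3.9), $Q_{n+1}\le\Gamma_{n+1}+\Gamma_n+CD_n$. The assertion follows. $\square$

The next lemma relates $V_n$ to the objective function.

**Lemma 3.3.** *Let Assumptions 2.1 and 3.1 hold, and let $\delta$ be small enough. Then*
$$\|\mathcal G(x_n)\|^2\le CR_n,\qquad\Phi(\hat x_n)\le V_n\le\Phi(\hat x_n)+\frac C\delta R_n.$$

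*Proof.* We have $I_n\ge\frac12\|a_n\|^2-\frac\theta2\|e_n\|^2$, $\|a_n\|^2\ge\frac12\|G_n\|^2$ and $1-\frac{3\gamma}4-\frac\theta2\ge\frac14$. Since $\|w_n\|\le\delta\sqrt{S_n}$, we also have $J_n=O(\delta S_n)$. Therefore
$$\big(\tfrac14-C\delta\big)S_n\le H_n\le CS_n.\tag{3.15}$$
By (3.1),
$$\Lambda\|\zeta_n\|^2\le3\big(\Lambda\|w_n\|^2+q\tau\kappa^2\|e_n\|^2+q\tau\|G_n\|^2\big)\le3\delta^2S_n.$$
Since $A(x_n-\zeta_n)=t_n$, the descent inequality gives
$$\Phi(x_n-\zeta_n)\le E_n-\langle G_n,\zeta_n\rangle+\tfrac\Lambda2\|\zeta_n\|^2.$$
The definition of $\hat x_n$ now shows that
$$\Phi(\hat x_n)+\delta\|\hat x_n-x_n\|^2\le\Phi(x_n-\zeta_n)+\delta\|\zeta_n\|^2\le E_n+C\delta S_n.\tag{3.16}$$
Together with (3.15), this proves $\Phi(\hat x_n)\le V_n$ for small $\delta$.

On the other hand, weak convexity and Young's inequality give
$$\begin{aligned}\Phi(\hat x_n)\ge\mathcal L(\hat x_n,y_n)&\ge E_n-\Gamma_n+\langle G_n,\hat x_n-x_n\rangle-\tfrac\delta2\|\hat x_n-x_n\|^2\\ &\ge E_n-\Gamma_n-\tfrac1\delta\|G_n\|^2-\tfrac{3\delta}4\|\hat x_n-x_n\|^2.\end{aligned}\tag{3.17}$$
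Comparing (3.16) and (3.17), we get $\delta^2\|\hat x_n-x_n\|^2\le CR_n$, which is the first assertion. Inserting this bound into (3.17) gives $E_n\le\Phi(\hat x_n)+CR_n/\delta$. The upper bound on $V_n$ then follows from (3.15). $\square$

From now on $\delta$ is fixed so that Lemmas 3.2 and 3.3 hold. It is an absolute constant, which we do not try to optimize.

**Theorem 3.1.** *Let Assumptions 2.1 and 3.1 hold, and let $\Delta_0<\infty$. Then, for an absolute constant $C$,*
$$\sum_{n=1}^\infty\|\mathcal G(x_n)\|^2\le\frac{C\Delta_0}\tau.\tag{3.18}$$
*In particular, for*
$$\theta=1-\frac1\kappa\sqrt{\frac\rho L},\qquad\tau=\frac{\delta^4}{L+\kappa\sqrt{L\rho}},$$
*Algorithm 3.1 produces an $\epsilon$-stationary point within $1+O\big((L+\kappa\sqrt{L\rho})\Delta_0\epsilon^{-2}\big)$ iterations.*

*Proof.* Inequality (3.18) is invariant under the normalization made above. Take $t_0=Ax_0$. Then $\zeta_0=0$, $e_0=0$ and $w_0=\tau d_0/4$. Hence
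$$E_0=\Phi(x_0),\qquad Q_0\le2\Gamma(Ax_0,y_0),\qquad S_0\le2\|G_0\|^2,$$
and (3.15) gives $V_0-\inf\Phi\le C\Delta_0$. By Lemma 3.3, $V_n\ge\inf\Phi$ and $\|\mathcal G(x_n)\|^2\le CR_n$. Summing the inequality of Lemma 3.2 proves (3.18).

For the stated $\theta$, both $\gamma/\rho$ and $1/(\gamma\kappa^2L)$ equal $1/(\kappa\sqrt{L\rho})$. Thus the stated $\tau$ satisfies Assumption 3.1, and the last assertion follows from (3.18). $\square$

Convergence of the whole sequence follows by the argument of [1]. The KL property is needed only for the objective function.

**Theorem 3.2.** *Let Assumptions 2.1 and 3.1 hold, and let $\Phi$ be a KL function. Suppose that $\{x_n\}$ is bounded, which is automatic if $\Phi$ has bounded sublevel sets. Then*
$$\sum_{n=0}^\infty\big(\|x_{n+1}-x_n\|+\|y_{n+1}-y_n\|\big)<\infty,$$
*and $\{(x_n,y_n)\}$ converges to a critical point of $\mathcal L$.*

*Proof.* By Lemmas 3.2 and 3.3, the sequence $\{V_n\}_{n\ge2}$ decreases to a finite limit $V_*$. Moreover, $R_n\to0$, $x_n-\hat x_n\to0$ and $\Phi(\hat x_n)\to V_*$. Since $\Phi(\hat x_n)\le V_2$ for $n\ge2$, bounded sublevel sets imply that $\{x_n\}$ is bounded.

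Let $\Omega$ be the compact set of cluster points of $\{\hat x_n\}$, and let $\bar x\in\Omega$. Lower semicontinuity and the inequality $\Phi(\hat x_n)\le\Phi(\bar x)+\rho\|\bar x-x_n\|^2$ give $\Phi(\bar x)=V_*$. Since $\mathcal G(x_n)\to0$, we also have $0\in\partial\Phi(\bar x)$. Let $\varphi$ be given by Lemma 2.1, and put $\nu_n:=V_n-V_*$.

If some $\nu_n$ vanishes, then $R_m=0$ for all $m>n$. Otherwise, by Lemma 3.3, each large $n$ satisfies
$$R_n\ge c\nu_n\qquad\text{or}\qquad\Phi(\hat x_n)-V_*\ge\nu_n/2.$$
In the second case, Lemma 2.1 and the concavity of $\varphi$ give $\varphi'(\nu_n/2)\|\mathcal G(x_n)\|\ge1$. In both cases the concave function $\psi(s):=\varphi(s/2)+\sqrt s$ satisfies $\psi'(\nu_n)\sqrt{R_n}\ge c$. By Lemma 3.2,
$$\psi(\nu_n)-\psi(\nu_{n+1})\ge\frac{c\tau R_{n+1}}{\sqrt{R_n}},$$
and hence
$$\sqrt{R_{n+1}}\le\tfrac12\sqrt{R_n}+\frac C\tau\big(\psi(\nu_n)-\psi(\nu_{n+1})\big).$$
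Thus $\sum_{n\ge2}\sqrt{R_n}<\infty$. Since $\|G_n\|^2+\|e_n\|^2\le R_n$, the sequence has finite length. Passing to the limit in (3.2) shows that its limit is a critical point of $\mathcal L$. $\square$

## 4. Lower Bounds

In this section we give two families of examples. The first limits the stepsize of Algorithm 3.1, and the second limits every first-order span method. Assumption 3.1 and the normalization of Section 3 are no longer in force.

### 4.1. A two-dimensional piecewise quadratic problem

The following definition asks for the kind of conclusion proved in [9, Theorem 3.2].

**Definition 4.1.** *The parameters $(\tau,\beta,\theta,\lambda,\sigma)$ are safe for $\mathcal P(L,\rho,\kappa)$ if, for every problem in this class with semialgebraic $F$ and $h$, every bounded sequence generated by Algorithm 3.1 converges.*

For $\ell\in[0,\rho]$, $k\ge0$ and $\alpha\in\{1,1/\kappa\}$, consider the scalar data
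$$F(x)=-\frac\ell2x^2,\qquad h^*(y)=\frac k{2\beta}y^2,\qquad A=\alpha.$$
Put $r:=1+\tau\ell$, $W:=2-\tau\sigma+\tau\lambda\ell$ and $\mu:=\tau\beta\alpha^2$. Algorithm 3.1 becomes
$$\begin{aligned}x_{n+1}&=rx_n-\tau\alpha y_n,\\(1+k)y_{n+1}&=(1+\theta)y_n-\theta y_{n-1}+\beta\alpha\big(x_n+W(x_{n+1}-x_n)\big).\end{aligned}$$
This is a linear map $B$ acting on $(x_n,y_n,y_{n-1})$. Its eigenvalues are the roots of
$$P(z):=(z-r)\big((1+k)z^2-(1+\theta)z+\theta\big)+\mu z\big(1+W(z-1)\big).\tag{4.1}$$

Instability of $B$ does not by itself contradict safety, since Definition 4.1 concerns only bounded sequences with $y_0=y_{-1}$. The next lemma closes this gap.

**Lemma 4.1.** *If the parameters are safe, then for $k=0$, all $\ell\in[0,\rho]$ and both values of $\alpha$, the roots of $P$ lie in the open unit disc.*

*Proof.* Fix $\alpha$. If $\ell=0$ or $k=0$, then $P(1)=\mu>0$. For $\ell=0$ and $k\to\infty$, the polynomial $P/(1+k)$ tends to $z^2(z-1)$. So for a large $k_0$, two roots are near $0$. The third root is real and near $1$, and it is less than $1$ because $P(1)>0$.

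Move $(\ell,k)$ along the segments from $(0,k_0)$ to $(0,0)$ and from $(0,0)$ to $(\rho,0)$. If the lemma fails, then at some point of this path $B$ has spectral radius exactly $1$, while $1$ is not an eigenvalue. We show that the plane $\Pi:=\{(x,y,y):x,y\in\mathbb R\}$ then contains a point with a bounded nonconvergent orbit.

Suppose first that $B$ has a nonreal eigenvalue of modulus $1$. On the corresponding real invariant plane, $B$ is similar to a nontrivial rotation. This plane meets $\Pi$ in a nonzero vector, which has the required orbit.

Otherwise $-1$ is an eigenvalue. The product of all three eigenvalues is $r\theta/(1+k)\ge0$. Hence the other two are real, and one of them, say $z_0$, lies in $[0,1)$. No eigenvector for $z_0$ belongs to $\Pi$. Indeed, $B(x,y,y)=z_0(x,y,y)$ gives $y=z_0y$, so $y=0$, and then $rx=z_0x$, so $x=0$. The plane spanned by eigenvectors for $-1$ and $z_0$ therefore meets $\Pi$ in a vector with a nonzero component along the former. Its orbit is bounded and does not converge.

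Choose $K$ with $|x_n|\le K$ along this orbit, and replace $F$ by
$$-\frac\ell2x^2+\frac{L+\ell}2\max\{|x|-K,0\}^2.$$
The orbit is unchanged. The new function is $L$-smooth and $\rho$-weakly convex, and it grows quadratically. Also $h\ge0$. Take two separable copies of $F$ and $h$ with $A=\operatorname{diag}(1,1/\kappa)$, and start the unused coordinate at zero. This is a semialgebraic problem in $\mathcal P(L,\rho,\kappa)$ with a bounded nonconvergent sequence, which contradicts safety. $\square$

The problem just constructed also satisfies Assumptions 2.1 and 3.1 of [9].

**Theorem 4.1.** *If the parameters are safe for $\mathcal P(L,\rho,\kappa)$, then $\theta<1$,*
$$2-\tau\sigma>\frac1{1-\theta},\tag{4.2}$$
*and*
$$\frac{\tau\rho}{2+\tau\rho}<\min\Big\{\frac{1-\theta}{1+\theta},\ \frac{1+\theta}{(1-\theta)\kappa^2}\Big\}\le\frac1\kappa.\tag{4.3}$$

*Proof.* Let $k=0$, and let $z_1,z_2,z_3$ be the roots of (4.1). Their elementary symmetric functions are
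$$p_1=1+r+\theta-\mu W,\qquad p_2=r+\theta+r\theta+\mu(1-W),\qquad p_3=r\theta.$$
By Lemma 4.1 we have $r\theta<1$, and in particular $\theta<1$. We also have $P(-1)<0$, that is,
$$\mu\big(W-\tfrac12\big)<(1+r)(1+\theta).\tag{4.4}$$
Furthermore,
$$\begin{aligned}0<\prod_{i<j}(1-z_iz_j)&=1-p_2+p_1p_3-p_3^2\\&=(1-r\theta)(1-r)(1-\theta)+\mu\big((1-r\theta)W-1\big),\end{aligned}$$
so that
$$\mu\Big(W-\frac1{1-r\theta}\Big)>(r-1)(1-\theta).\tag{4.5}$$
Taking $\ell=0$ in (4.5) gives (4.2).

Now take $\ell=\rho$. Use (4.5) with $\alpha=1/\kappa$ and (4.4) with $\alpha=1$. Since $W$ does not depend on $\alpha$, we obtain
$$\kappa^2(r-1)(1-\theta)<\tau\beta\big(W-\tfrac12\big)<(1+r)(1+\theta).$$
As $(r-1)/(r+1)=\tau\rho/(2+\tau\rho)$, this gives the second term of the minimum in (4.3). The first term is a restatement of $r\theta<1$. The product of the two terms is $\kappa^{-2}$, so their minimum is at most $1/\kappa$. $\square$

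**Remark 4.1.** The resulting inequality $\kappa^2<((r+1)/(r-1))^2$ has the form of the classical gain margin bound for a system with an unstable pole at $r$; see [6].

**Corollary 4.1.** *Let $\kappa\ge2$.*

*(i) Let $\rho=L$ and $\theta\in[0,1)$. Let $\tau^*(\theta)$ be the supremum of all $\tau$ that are safe for some $\beta,\lambda,\sigma$. Then*
$$\delta^4\le\frac{L\,\tau^*(\theta)}{\min\{1-\theta,\ (1-\theta)^{-1}\kappa^{-2}\}}\le8.$$

*(ii) For any $\rho\in(0,L]$, safe parameters with $\theta\le1/2$ or $\sigma\ge0$ satisfy $\tau\rho<6/(\kappa^2-3)$. If also $0<\epsilon^2\le\rho\Delta/12$, there are a problem in $\mathcal P(L,\rho,\kappa)$ and a starting point with $\Delta_0\le\Delta$ such that $x_n$ is not $\epsilon$-stationary for any*
$$n\le\frac{(\kappa^2-3)\rho\Delta}{72\,\epsilon^2}.$$

*Proof.* (i) The lower estimate follows from Theorem 3.2. For the upper estimate, (4.3) and $\kappa\ge2$ give $\tau L<2$. Using (4.3) again,
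$$\tau L<4\min\big\{1-\theta,\ 2(1-\theta)^{-1}\kappa^{-2}\big\}.$$

(ii) If $\sigma\ge0$, then (4.2) forces $\theta<1/2$. So in both cases (4.3) gives $\tau\rho/(2+\tau\rho)<3/\kappa^2$, which is the first assertion.

For the second, take $X=Y=\mathbb R$, $A=1$, $h=0$, $x_0=y_0=0$, $b:=\Delta/(4\epsilon)$ and
$$F'(x)=\min\big\{0,\ -2\epsilon+\rho\max\{x-b,0\}\big\}.$$
Then $y_n=0$ for all $n$, and $\Delta_0=2\epsilon b+6\epsilon^2/\rho\le\Delta$. As long as $2\epsilon\tau n\le b-\epsilon/\rho$, we have $x_n=2\epsilon\tau n$ and $|\mathcal G(x_n)|=2\epsilon$. Since $b-\epsilon/\rho\ge\Delta/(6\epsilon)$, this covers all $n\le\Delta/(12\tau\epsilon^2)$. The bound on $\tau$ completes the proof. $\square$

### 4.2. A linearly constrained chain problem

**Definition 4.2.** *A span method starts with the zero vectors of $X$ and $Y$. In each step it applies one of $\nabla F$, $A$, $A^\top$ and $\operatorname{Prox}_{\beta h^*}$, with any $\beta>0$, to a linear combination of the vectors obtained so far. Its output is a linear combination of the vectors obtained in $X$.*

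Algorithm 3.1, started at zero, is a span method with four steps per iteration after an initial gradient evaluation.

The example below combines a nonconvex chain in the style of Carmon, Duchi, Hinder and Sidford [2] with path constraints as in [8, 10, 11]. The factor $\sqrt{L\rho}$ is known for unconstrained problems; see [16]. We show that it multiplies $\kappa$, for the same stationarity measure and the same $\Delta_0$ as in Theorem 3.1.

**Theorem 4.2.** *Let $\kappa\ge3$ and $0<\epsilon^2\le\rho\Delta/1440$. There is a problem in $\mathcal P(L,\rho,\kappa)$, with $\Delta_0\le\Delta$ at the origin, on which every span method needs at least*
$$\frac{\kappa\sqrt{L\rho}\,\Delta}{17280\,\epsilon^2}$$
*steps to output an $\epsilon$-stationary point.*

*Proof.* Put
$$k:=\big\lfloor\sqrt{L/\rho}\big\rfloor,\qquad m:=\lfloor\kappa/3\rfloor,\qquad T:=\Big\lfloor\frac{\rho\Delta}{1440\,\epsilon^2}\Big\rfloor.$$

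*The operator.* Let $X$ have coordinates $x_{i,l}$ with $0\le i\le kT$ and $0\le l\le m$, ordered lexicographically. Give $X$ the diagonal inner product with the following weights:

- $1$ for $l=0$;
- $1/m$ for $0<l<m$;
- $k$ for $l=m$ if $k$ divides $i$, and $1$ for $l=m$ otherwise.

Give $Y$ the standard inner product, and let
$$(Ax)_{i,l}:=\frac{x_{i,l}-x_{i,l-1}}{2\sqrt m},\qquad1\le l\le m.$$
All weights are at least $1/m$, so $\|A\|\le1$. By the Cauchy–Schwarz inequality,
$$\|A^\top y\|^2\ge\frac1{4m}\sum_i\Big(y_{i,1}^2+m\sum_{l=1}^{m-1}(y_{i,l+1}-y_{i,l})^2\Big)\ge\frac1{8m}\sum_i\max_l y_{i,l}^2\ge\frac{\|y\|^2}{8m^2}.$$
Hence Assumption 2.1(iii) holds. Let $h$ be the indicator function of $\{0\}$, so that $\operatorname{Prox}_{\beta h^*}=I$.

*The smooth function.* Define $U$ by $U(1)=0$ and
$$U'(s)=-2|s|\quad(s\le\tfrac12),\qquad U'(s)=2(s-1)\quad(s\ge\tfrac12).$$
Then $U\ge0$ and $U(0)=1/2$. Write $u_j(x):=x_{jk,m}$, and let
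$$F_0(x):=\frac12\sum_{i=1}^{kT}(x_{i,0}-x_{i-1,m})^2+\frac1k\Big(\frac12\big(u_0(x)-1\big)^2+\sum_{j=0}^TU\big(u_j(x)\big)\Big).$$
The first sum is convex and $2$-smooth. Since each $u_j$ has weight $k$, the remaining part has curvature between $-2/k^2$ and $3/k^2$. Thus $(F_0,h,A)$ belongs to $\mathcal P(5,5/k^2,\kappa)$. Let $\mathcal G_0$ be the mapping of Definition 2.1 for this problem and this class. Since $\|\nabla F_0(0)\|^2=k^{-3}$, the quantity (2.1) at the origin is at most
$$\frac{T+2}{2k}+\frac1{5k}\le\frac{2T}k.\tag{4.6}$$

*The last coordinate must be reached.* We claim that
$$u_T(x)=0\quad\Longrightarrow\quad\|\mathcal G_0(x)\|>\tfrac1{12}k^{-3/2}.\tag{4.7}$$
Suppose that this fails at $x$. The point $\hat x$ lies in $\ker A$, and $\mathcal G_0(x)-\nabla F_0(\hat x)$ is orthogonal to $\ker A$. Write $u_j:=u_j(\hat x)$, $u_{-1}:=1$ and $u_{T+1}:=u_T$. For $0\le j\le T$, define $\phi^j\in\ker A$ by
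$$\phi^j_{i,l}:=\max\{1-|i/k-j|,0\}.$$
Then $\|\phi^j\|^2\le3(2k-1)+k\le9k$. The contributions of the first sum in $F_0$ telescope, and we find
$$k\langle\nabla F_0(\hat x),\phi^j\rangle=2u_j-u_{j-1}-u_{j+1}+U'(u_j)=:\omega_j.$$
Hence $|\omega_j|\le k\|\mathcal G_0(x)\|\|\phi^j\|\le1/4$ for every $j$.

If the smallest $u_j$ is negative, then $\omega_j\le U'(u_j)=2u_j$ at that index. Therefore $u_j\ge-1/8$ for all $j$. If some $u_j$ were at most $1/2$, the first such index would satisfy
$$\omega_j=2u_j-2|u_j|-u_{j-1}-u_{j+1}<-\tfrac12+\tfrac18,$$
which is impossible. Thus $u_T>1/2$, and
$$\|\mathcal G_0(x)\|=\frac{10}{k^2}\|x-\hat x\|>5k^{-3/2}.$$
This contradiction proves (4.7).

*Scaling.* Put $a:=\rho k^2/5$, $s:=12k^{3/2}\epsilon/a$ and $F(x):=as^2F_0(x/s)$. Then $(F,h,A)\in\mathcal P(L,\rho,\kappa)$ and $\mathcal G(x)=as\,\mathcal G_0(x/s)$. By (4.6),
$$\Delta_0\le\frac{2Tas^2}k=\frac{1440\,T\epsilon^2}\rho\le\Delta.$$
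By (4.7), no point whose last coordinate vanishes is $\epsilon$-stationary.

*Counting the steps.* Let $X_p$ be the span of the first $p$ coordinate vectors, and let $Y_p:=\{y:A^\top y\in X_p\}$. For $p\ge m+1$ we have $A^\top AX_p\subseteq X_{p+1}$. Since $U'(0)=0$, we also have $\nabla F(X_p)\subseteq X_{p+1}$. By induction, all vectors obtained in $N$ steps lie in $X_{m+1+N}$ or $Y_{m+1+N}$.

The dimension of $X$ is $(kT+1)(m+1)$. Reaching the last coordinate therefore requires
$$N\ge kT(m+1)\ge\frac12\sqrt{\frac L\rho}\cdot\frac{\rho\Delta}{2880\,\epsilon^2}\cdot\frac\kappa3.$$
This is the asserted bound. $\square$

**Remark 4.2.** If $\kappa\ge\max\{3,\sqrt{L/\rho}\}$, then $L\le\kappa\sqrt{L\rho}$, and the bounds of Theorems 3.1 and 4.2 agree up to an absolute constant. In this range, and for $\epsilon$ as in Theorem 4.2, Algorithm 3.1 with the parameters of Theorem 3.1 is an optimal span method. By Corollary 4.1(ii), every safe choice with $\theta\le1/2$ or $\sigma\ge0$ is slower in the worst case by a factor of order at least $\kappa\sqrt{\rho/L}$.
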